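# A Short Proof of Scenario-Grouping Bounds for Multistage Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A distributionally robust optimization (DRO) problem on a finite scenario tree can be bounded from below by solving it on groups of scenarios and taking a worst-case average of the optimal values. Bayraksan, Maggioni, Faccini and Yang gave conditions on the ambiguity radii under which this procedure is valid. We give a short proof of their criteria and of their multi-level bound for the Cressie–Read divergences, the variation distance, the $\chi$-divergences and the Wasserstein distance. The proof allows overlapping groups and weakens two of the conditions. Two further statements in their preprint, the $J$-divergence criterion and the first-level bound for arbitrary dissections, are false as stated. We give counterexamples, determine the best possible $J$-divergence criterion in terms of the radii, and prove the first-level bound for groups made of complete subtrees.

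**Keywords:** Distributionally Robust Optimization, Scenario Grouping, Lower Bounds, Phi-Divergences, Wasserstein Distance.

## 1 Introduction

Multistage problems under uncertainty quickly become too large to solve, particularly when some decisions are integer. Scenario grouping obtains a lower bound (LB) from several smaller problems. The idea goes back to Birge [3] and was developed in [7, 12], among other works; see [8] for a survey. For mean-CVaR objectives, [9] combined the group values through a convolution of risk measures.

Bayraksan, Maggioni, Faccini and Yang [2] extended this method to DRO. Each group is solved with radius at most $s$, and the values are combined with radius $r$. Their main result consists of conditions on $(r,s)$ that guarantee an LB (Propositions 1–5 there), together with the resulting multi-level bound (Proposition 7). Their proofs treat four ranges of the Cressie–Read parameter and keep separate track of scenarios shared by several groups. For the Wasserstein distance they link three transportation programs and then enlarge the sample space. For the multi-level bound they introduce auxiliary optimization problems at every level of the dissection.

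We keep the initial reduction of [2, 9], which asks how far apart two mixtures can be, and replace the rest by three short arguments.

1. The likelihood ratio of the mixtures is a conditional mean of a product $UV$. One scalar identity then settles every real Cressie–Read parameter, with no sign cases or limits in the parameter. One triangle inequality settles the variation distance and the $\chi$-divergences. Shared scenarios need no separate treatment.
2. A mixture of transport plans is a transport plan. This gives the Wasserstein criterion.
3. Restricting a single policy to all groups gives the multi-level bound. The criterion is used at only one stage, and no auxiliary problems appear.

The tools have precedents. The conditioning step is the usual proof of the data-processing inequality [5]. Bounds on divergences of mixtures are known as composition theorems: see [1, 14] for the variation, Hellinger, Kullback–Leibler and $\chi^2$ cases, and [14] for a sufficient condition on $\phi$ covering these four. For Cressie–Read parameter $\theta>1$, our inequality is equivalent to Rényi composition [10, Proposition 1] followed by data processing. We claim no novelty for these inequalities. Our scalar identity is a pointwise form of the familiar product rule for power divergences, written so that the whole family needs only one calculation. Comparing mixtures by coupling their weights is also standard [4, 11]. None of these results is assumed below.

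Table 1 compares the statements, using the numbering of the May 20, 2023 version of [2]. Where we prove less than is stated there, a counterexample shows that the stated version fails.

| Statement in [2] | Outcome here |
|---|---|
| Prop. 1 (Cressie–Read) | Proved; overlap allowed for every $\theta$; weaker condition for $0<\theta<1$ |
| Prop. 2 (variation distance) | Proved, with $r+s$ in place of $r+s+rs$ |
| Prop. 4 ($\chi$-divergence) | Proved; overlap allowed |
| Prop. 5 (Wasserstein) | Proved |
| Prop. 7 (multi-level) | Proved for all of the above, and for $J$ under the corrected criterion |
| Prop. 3 ($J$-divergence) | False; replaced by a sharp criterion |
| Prop. 6 (first-level) | False for arbitrary dissections; proved for unions of complete stage-1 subtrees, with the same correction for $J$ |

Table 1: Relation to the results of [2].

Section 2 fixes notation and Section 3 contains the whole proof. Section 4 treats the two false statements, and Section 5 concludes.

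## 2 Basic facts and notation

### 2.1 Multistage DRO

Let $Q$ be a distribution on a finite set $\Omega$, and let $\Delta$ be one of the discrepancies defined below. For $\rho\ge0$ and $\eta\in\mathbb R^\Omega$, put

$$\mathcal R^Q_\rho(\eta):=\max\{\mathbb E_P[\eta]:\ P\text{ a distribution on }\Omega,\ \Delta(P,Q)\le\rho\}.$$

This quantity is nondecreasing in $\eta$ and in $\rho$. Adding a constant to $\eta$ adds the same constant to it. If $\eta$ is defined on a larger set, its restriction is understood.

Consider a finite tree with stages $0,\dots,T$. Each non-leaf node $n$ carries a nominal distribution $Q_n$ on its set of children $\mathscr B(n)$. A *policy* assigns a decision to each node, from a feasible set that may depend on the decision at its parent. Each decision has a real cost. The feasible sets and cost functions are otherwise arbitrary.

Given a policy, let $v_n$ at a leaf be the total cost along the path to $n$, and set

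$$v_n:=\mathcal R^{Q_n}_{\rho_t}(v)\qquad\text{for $n$ at stage }t-1,\quad t=T,\dots,1. \tag{1}$$

The optimal value $z^*$ is the minimum of $v_{\rm root}$ over all policies. This is the nested problem (22)–(24) of [2], with the costs moved to the leaves. As in [2], the problem and its subproblems are assumed to have optimal solutions.

### 2.2 $\phi$-divergences

For a convex $\phi\ge0$ with $\phi(1)=0$, let

$$\Delta_\phi(P,Q):=\sum_i Q(i)\,\phi\big(P(i)/Q(i)\big).$$

The usual conventions are $\phi(0)=\lim_{u\downarrow0}\phi(u)$, $0\phi(0/0)=0$, and $0\phi(p/0)=p\lim_{u\to\infty}\phi(u)/u$ for $p>0$. With them, $\Delta_\phi$ is jointly convex and lower semicontinuous.

The variation distance has $\phi(u)=|u-1|$, and the $\chi$-divergence of order $a>1$ has $\phi(u)=|u-1|^a$. For $\theta\in\mathbb R$, the Cressie–Read (CR) function is determined by

$$\phi_\theta(1)=\phi_\theta'(1)=0,\qquad \phi_\theta''(u)=u^{\theta-2}.$$

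This includes the Burg entropy ($\theta=0$) and the Kullback–Leibler divergence ($\theta=1$). With $\kappa:=\theta(\theta-1)$, we have for all $u,v>0$

$$u^\theta=1+\theta(u-1)+\kappa\,\phi_\theta(u), \tag{2}$$

$$\phi_\theta(uv)=\phi_\theta(u)+u\phi_\theta'(u)(v-1)+u^\theta\phi_\theta(v). \tag{3}$$

Indeed, regard (2) as an identity in $u$ and (3) as an identity in $v$. In each, the two sides have the same second derivative, and the same value and slope at $1$.

The $J$-divergence has $\phi_J(u)=(u-1)\log u=\phi_0(u)+\phi_1(u)$.

### 2.3 Wasserstein distance

Let $d_{ij}\ge0$ be the distances between scenarios, with $d_{ii}=0$. A *plan* for $(P,Q)$ is a nonnegative matrix $\gamma$ with row sums $P$ and column sums $Q$. Its cost is $\sum_{i,j}d_{ij}\gamma_{ij}$, and $\Delta_W(P,Q)$ is the least cost of a plan.

## 3 Lower bounds for DRO

### 3.1 Dissection and convolution

A *dissection* of $Q$ consists of subsets $\Omega_1,\dots,\Omega_m$ of $\Omega$, distributions $Q_g$ on $\Omega_g$, and a probability vector $\pi$ such that $Q=\sum_g\pi_gQ_g$. The subsets may overlap, so both the disjoint and the fixed-scenario constructions of [2, 7] are included. In the Wasserstein case the distances between groups are, as in [2],

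$$D_{gg}:=0,\qquad D_{gh}:=\max\{d_{ij}:i\in\Omega_g,\ j\in\Omega_h\}\quad(g\ne h).$$

Given radii $r,s_1,\dots,s_m\ge0$, put $s:=\max_g s_g$. (In [2], $r$ and $s$ are written $\bar{\bar\rho}$ and $\bar\rho_{max}$.) The *convolution* is

$$\widetilde{\mathcal R}(\eta):=\mathcal R^\pi_r\Big(\big(\mathcal R^{Q_g}_{s_g}(\eta)\big)_{g=1}^m\Big).$$

Let $P_g$ attain the inner maxima and let $w$ attain the outer one. Then $\widetilde{\mathcal R}(\eta)=\mathbb E_P[\eta]$, where

$$P=\sum_g w_gP_g,\qquad Q=\sum_g\pi_gQ_g,\qquad \Delta(w,\pi)\le r,\qquad \Delta(P_g,Q_g)\le s_g. \tag{4}$$

To prove $\widetilde{\mathcal R}\le\mathcal R^Q_\rho$, it therefore suffices to show that (4) implies $\Delta(P,Q)\le\rho$.

### 3.2 Lower-bound criteria for $\phi$-divergences

**Proposition 1. (LB criteria for $\phi$-divergences).** For any dissection, $\widetilde{\mathcal R}(\eta)\le\mathcal R^Q_\rho(\eta)$ holds for all $\eta$ in each of the following cases.

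- (a) $\Delta$ is the CR divergence with parameter $\theta\in\mathbb R$, and $r+s+\kappa rs\le\rho$. If $0<\theta<1$, we assume as in [2] that $s\le1/(\theta(1-\theta))$.
- (b) $\Delta$ is the $\chi$-divergence of order $a>1$, and $\big(r^{1/a}+s^{1/a}+(rs)^{1/a}\big)^a\le\rho$.
- (c) $\Delta$ is the variation distance, and $r+s\le\rho$.

*Proof.* We show that (4) implies $\Delta_\phi(P,Q)\le\rho$ for arbitrary distributions $P_g,Q_g$ on $\Omega$. We may assume that all entries of $w,\pi,P_g,Q_g$ are positive. Otherwise, mix each vector with the uniform distribution, giving the latter weight $\varepsilon$. Convexity preserves the inequalities in (4), and lower semicontinuity preserves the conclusion as $\varepsilon\downarrow0$.

Draw a group $G$ from $\pi$ and then a scenario $X$ from $Q_G$. Put $U:=w_G/\pi_G$ and $V:=P_G(X)/Q_G(X)$. By (4),

$$\mathbb E U=1,\qquad \mathbb E\phi(U)\le r,\qquad \mathbb E[V\mid G]=1,\qquad \mathbb E[\phi(V)\mid G]\le s. \tag{5}$$

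Since $X$ has law $Q$ and $\mathbb E[UV\mid X]=P(X)/Q(X)$, Jensen's inequality gives

$$\Delta_\phi(P,Q)\le\mathbb E\phi(UV). \tag{6}$$

(a) Take expectations in (3). Because $U$ is a function of $G$, the middle term vanishes. Then (5) and (2) give

$$\mathbb E\phi_\theta(UV)\le\mathbb E\phi_\theta(U)+s\,\mathbb E U^\theta=s+(1+\kappa s)\,\mathbb E\phi_\theta(U)\le s+(1+\kappa s)r,$$

where the last step uses $1+\kappa s\ge0$.

(b), (c) For $a\ge1$, write $\|Y\|_a=(\mathbb E|Y|^a)^{1/a}$. By the triangle inequality and (5),

$$\|UV-1\|_a\le\|U-1\|_a+\|U(V-1)\|_a\le r^{1/a}+s^{1/a}\|U\|_a .$$

Now $\|U\|_a\le1+r^{1/a}$ gives (b), and $\|U\|_1=1$ gives (c). □

For $\theta<0$ or $\theta>1$, condition (a) is that of [2]. For $0\le\theta\le1$ we have $\kappa\le0$, so (a) follows from the condition $r+s\le\rho$ used there.

### 3.3 Lower-bound criterion for Wasserstein distance

**Proposition 2. (LB criterion for Wasserstein distance).** Let $\Delta=\Delta_W$. For any dissection, if $r+\sum_g\pi_gs_g\le\rho$, and in particular if $r+s\le\rho$, then $\widetilde{\mathcal R}(\eta)\le\mathcal R^Q_\rho(\eta)$ for all $\eta$.

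*Proof.* In (4), take an optimal plan $y$ for $(w,\pi)$ and an optimal plan $\gamma^{gh}$ for each pair $(P_g,Q_h)$. Then $\sum_{g,h}y_{gh}\gamma^{gh}$ is a plan for $(P,Q)$. The plan $\gamma^{gg}$ costs at most $s_g$. For $g\ne h$, the plan $\gamma^{gh}$ is supported on $\Omega_g\times\Omega_h$, so it costs at most $D_{gh}$. Since $y_{gg}\le\pi_g$,

$$\Delta_W(P,Q)\le\sum_{g\ne h}y_{gh}D_{gh}+\sum_g y_{gg}s_g\le r+\sum_g\pi_gs_g.\qquad\square$$

### 3.4 Lower bounds for multistage problems

Fix $\tau\in\{1,\dots,T\}$. At each node $n$ of stage $\tau-1$, choose a dissection $Q_n=\sum_g\pi_{n,g}Q_{n,g}$, with groups $\Omega_{n,g}\subseteq\mathscr B(n)$ and radii $s_{n,g}$.

Subproblem $(n,g)$ keeps the path from the root to $n$, the nodes of $\Omega_{n,g}$, and all their descendants. It uses $Q_{n,g}$ and $s_{n,g}$ at $n$, and the original distributions and radii below $n$. Each node above $n$ has a single child in the subproblem, so its radius has no effect. Let $z_{n,g}$ be the optimal value.

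Given radii $r_1,\dots,r_\tau\ge0$, combine these values by

$$L_n:=\begin{cases}\mathcal R^{\pi_n}_{r_\tau}\big((z_{n,g})_g\big)&\text{for $n$ at stage }\tau-1,\\[2pt] \mathcal R^{Q_n}_{r_t}(L)&\text{for $n$ at stage }t-1,\quad t=\tau-1,\dots,1.\end{cases}$$

**Proposition 3. (Multi-level LB).** Suppose that $r_t\le\rho_t$ for $t<\tau$. Suppose also that, at each node $n$ of stage $\tau-1$, the radii $r_\tau$ and $(s_{n,g})_g$ satisfy the relevant criterion of Proposition 1 or 2 with $\rho=\rho_\tau$. Then $L_{\rm root}\le z^*$.

*Proof.* Take an optimal policy for the full problem, with node values $v$ as in (1). Its restriction to subproblem $(n,g)$ is feasible and has value $\mathcal R^{Q_{n,g}}_{s_{n,g}}(v)$, because the subtrees rooted in $\Omega_{n,g}$ are unchanged. For $n$ at stage $\tau-1$, monotonicity and the criterion therefore give

$$L_n\le\mathcal R^{\pi_n}_{r_\tau}\Big(\big(\mathcal R^{Q_{n,g}}_{s_{n,g}}(v)\big)_g\Big)\le\mathcal R^{Q_n}_{\rho_\tau}(v)=v_n .$$

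If $n$ is at an earlier stage $t-1$ and $L\le v$ on its children, then $L_n=\mathcal R^{Q_n}_{r_t}(L)\le\mathcal R^{Q_n}_{\rho_t}(v)=v_n$. By induction, $L_{\rm root}\le v_{\rm root}=z^*$. □

**Remark.** With disjoint groups, this is the scheme of [2, Definition 1 and Proposition 7]. At stages $t<\tau$, the groups of that scheme are single nodes, so their weights and distances are those of the original tree. The criteria imposed there at these stages all imply $r_t\le\rho_t$. Taking $\tau=1$ gives the first-level bound for possibly overlapping unions of complete stage-1 subtrees. Taking $T=\tau=1$ gives the two-stage bound for every dissection.

## 4 Case study: two statements that need correction

### 4.1 The $J$-divergence

Proposition 3 of [2] asserts that $r+s\le\rho$ suffices for the $J$-divergence. Adding the identities (3) for $\theta=0$ and $\theta=1$ gives

$$\mathbb E\phi_J(UV)=\mathbb E\phi_J(U)+\mathbb E\big[\phi_0(V)+U\phi_1(V)\big]. \tag{7}$$

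The two parts of $\phi_J(V)$ receive different weights, and the last term can exceed $s$.

**Example 1.** Let $Q=(1,4,5,5)/15$, with groups $\{1,2\}$ and $\{3,4\}$. Then $\pi=(\frac13,\frac23)$, $Q_1=(\frac15,\frac45)$ and $Q_2=(\frac12,\frac12)$. Choose $w=(\frac23,\frac13)$, $P_1=(\frac12,\frac12)$ and $P_2=(\frac15,\frac45)$, so that $P=(5,5,1,4)/15$. Then (4) holds with $r=\frac23\log2$ and $s_1=s_2=\frac35\log2$, but

$$\Delta_{\phi_J}(P,Q)-(r+s)=\frac1{15}\log\frac{5^{10}}{2^{23}}>0 .$$

Thus $P$ lies outside the compact convex ball of radius $r+s$ about $Q$. A separating vector $\eta$ satisfies

$$\widetilde{\mathcal R}(\eta)\ge\mathbb E_P[\eta]>\mathcal R^Q_{r+s}(\eta).$$

A two-stage problem with a single policy and costs $\eta$ also refutes the $J$-divergence cases of Propositions 6 and 7 of [2].

To state the correct criterion, let $\psi(\lambda):=2\lambda\log\frac{1+\lambda}{1-\lambda}$ on $[0,1)$. Its power series $4\lambda^2+\frac43\lambda^4+\cdots$ has nonnegative coefficients, so $\psi$ is a convex increasing bijection onto $[0,\infty)$. Put $\lambda_r:=\psi^{-1}(r)$, and note that $\lambda_r\le\sqrt r/2$.

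**Proposition 4. (Sharp LB criterion for $J$-divergence).** Let $\Delta=\Delta_{\phi_J}$. If $r+(1+\lambda_r)s\le\rho$, then $\widetilde{\mathcal R}\le\mathcal R^Q_\rho$ for every dissection. Conversely, if $r,s>0$ and $0\le\rho<r+(1+\lambda_r)s$, this inequality fails for some $Q$ on four scenarios, split into two disjoint pairs with $s_1=s_2=s$.

The proof is in Appendix A. Proposition 3 holds under this criterion too, with the same proof.

### 4.2 First-level bounds for arbitrary dissections

The first-level scheme of [2, Proposition 6] allows any grouping of the leaves. It renormalizes the conditional probabilities within each group and changes only the first radius. If a group cuts a stage-1 subtree, the recourse value of that subtree changes, and the bound can fail.

**Example 2.** Let $T=2$ and use the variation distance with $\rho_1=\rho_2=\frac12$, so that each maximization can move mass $\frac14$. The root has two equally likely children. Each has four equally likely leaves with total costs $0,0,0,1$, and there is a single policy. Both stage-1 nodes have value $\frac14+\frac14$, so $z^*=\frac12$.

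Group the eight leaves into four consecutive pairs and take $(r,s)=(\frac12,0)$. This satisfies the criterion $r+s+rs\le\rho_1$ of [2]. With $\rho_2$ unchanged, the group values are $0,\frac34,0,\frac34$, each with weight $\frac14$. Combining them gives

$$\Big(\frac12+\frac14\Big)\cdot\frac34=\frac9{16}>z^*.$$

## 5 Conclusions

On a finite tree, the grouping criteria for the Cressie–Read, variation, $\chi$ and Wasserstein discrepancies follow from a product of likelihood ratios and a mixture of transport plans. The multi-level bound then needs only restriction of a policy and monotonicity. The $J$-divergence requires the additional term $\lambda_rs$. The first-level scheme is valid when stage-1 subtrees are kept whole and can fail otherwise.

## A Proof of Proposition 4 (sharp LB criterion for $J$-divergence)

*Sufficiency.* Use the reduction to positive entries and the variables $U,V$ from the proof of Proposition 1. Since $\phi_0,\phi_1\ge0$, relations (5)–(7) give

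$$\Delta_{\phi_J}(P,Q)\le r+s\,\mathbb E\max\{1,U\}=r+s(1+\delta),\qquad \delta:=\tfrac12\sum_g|w_g-\pi_g| .$$

By convexity of $\psi$,

$$\psi(\delta)\le\sum_g\frac{w_g+\pi_g}{2}\,\psi\Big(\frac{|w_g-\pi_g|}{w_g+\pi_g}\Big)=\Delta_{\phi_J}(w,\pi)\le r .$$

Hence $\delta\le\lambda_r$, as required. This bound on $\delta$ and the extremal weights used next are known; see [6] and [13, Proposition 4].

*Sharpness.* Write $\lambda=\lambda_r$ and let $K$ denote the Kullback–Leibler divergence. Take $w=(\frac{1+\lambda}2,\frac{1-\lambda}2)$ and $\pi=(\frac{1-\lambda}2,\frac{1+\lambda}2)$, so that $\Delta_{\phi_J}(w,\pi)=r$.

For $0<\varepsilon<1$, let $A=(\varepsilon,1-\varepsilon)$ and $B=(b,1-b)$, with $b\in(0,\varepsilon)$ chosen so that $K(A,B)+K(B,A)=s$. Such a $b$ exists because this sum is continuous in $b$, vanishes at $b=\varepsilon$, and tends to infinity as $b\downarrow0$. Since $b<\varepsilon$,

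$$0\le K(B,A)\le-\log(1-\varepsilon).$$

On two disjoint pairs of scenarios, take $(P_1,Q_1)=(A,B)$ and $(P_2,Q_2)=(B,A)$. Now $X$ determines $G$, so (6) is an equality, and (7) yields

$$\Delta_{\phi_J}(P,Q)=r+(1+\lambda)K(A,B)+(1-\lambda)K(B,A)=r+(1+\lambda)s-2\lambda K(B,A).$$

For small $\varepsilon$ this exceeds $\rho$. Separation, as in Example 1, gives an $\eta$ with $\widetilde{\mathcal R}(\eta)>\mathcal R^Q_\rho(\eta)$. □
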